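# A greedy approach to near-ideal Poisson denoising with undecimated Haar wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a two-dimensional image with $n$ pixels and known peak bound $P$ from Poisson counts. We give a randomized polynomial-time algorithm that competes with every nonnegative image written as a signed combination of axis-parallel rectangles. Its squared Hellinger risk is within a power of $\log(nP)$ of the best trade-off between approximation error and number of rectangles. This covers nonnegative sparse expansions in the undecimated Haar dictionary, with no incoherence assumption and no lower bound on the intensity. For an image made of $K$ rectangles, the risk is linear in $K$ up to logarithmic factors, which is optimal up to such factors. The guarantees of partition methods are quadratic in $K$. The algorithm alternates greedy covering of the bright pixels with shrinkage in a Haar system adapted to the remaining ones.

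**Keywords** Sparsity, greedy methods, Poisson noise, undecimated wavelets, oracle inequalities, proximal calculus.

## 1 Introduction

This paper concerns an image $x$ that is observed through photon counts and is close to a sparse expansion $\Phi\alpha$ in a redundant dictionary. We ask whether a tractable algorithm can do almost as well as one that knows the active atoms, at every light level.

For Gaussian noise and Haar atoms the answer is classical. Any translate of such an atom has few coefficients in the tensor Haar basis, so thresholding is nearly ideal [2]. Haar methods, often made translation invariant [3], are also widely used on photon counts [5], as is variance stabilization [4]. But the Poisson model weights each pixel by the inverse of its unknown intensity, and these weights destroy orthogonality. Thresholding still controls the squared error [6]. Turning that control into a bound on the Hellinger distance, which is the natural metric of the model, costs the contrast $\max x/\min x$.

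The known guarantees in Hellinger or related distances come from two families of methods. 1) Estimators built from robust tests [7, 8] handle arbitrary models, but compare exponentially many candidates. 2) Partition methods [9, 10, 11] are tractable, but pay for every cell of the partition, and $K$ overlapping atoms can create about $K^2$ cells. The fast rates known for $\ell_1$ methods [12] and greedy pursuits [13] require restricted conditioning, which undecimated dictionaries lack. Other greedy methods are supported by experiments [14].

Dupé and Anthoine [1] sought a greedy method with a guarantee for this problem, and tested it on undecimated wavelets and curvelets. They pointed out that the positivity required by the Poisson likelihood fits badly with sparsity, and they regularized the likelihood to relax it. They left the hypothesis of their convergence theorem unverified. We show in Section 4 that it never holds for their regularized likelihood.

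We use positivity instead of relaxing it. Our contributions are: i) a proof that, in the plane, a nonnegative signed sum of rectangles is a positive sum of not many more rectangles; ii) an orthonormal system on the complement of a union of rectangles, in which every rectangle is sparse and whose span has small codimension; iii) a polynomial-time estimator satisfying a Hellinger oracle inequality up to logarithmic factors. To our knowledge, it is the first polynomial-time guarantee for this model that is nearly linear in the sparsity at arbitrary contrast. It is specific to two dimensions and to piecewise constant atoms.

Section 2 sets up the model and states i) and ii). Section 3 gives the algorithm and the main theorem, which Section 4 discusses. Section 5 contains the proofs.

## 2 Denoising photon counts under a sparse Haar model

### 2.1 Sparse image representation

Images are functions on the grid $\{1,\dots,N\}^2$, where $N=2^J\ge2$ and $n=N^2$. We write $x[i]$ for the value at pixel $i$, and $x(A)=\sum_{i\in A}x[i]$. The norm $\|\cdot\|$ is Euclidean. The letter $C$ denotes universal constants.

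A *rectangle* is a product of two intervals of integers. For an image $u$, let $\kappa(u)$ be the least $K\ge1$ such that $u$ is a linear combination of the indicators of $K$ rectangles. These may overlap, and the coefficients may have either sign.

A periodic translate of a one-dimensional Haar wavelet or scaling function is a combination of at most three intervals. So if $\Phi$ is the undecimated Haar dictionary, in its isotropic or its tensor product form, then

$$\kappa(\Phi\alpha)\le 9\|\alpha\|_0\qquad(\alpha\ne0).\tag{1}$$

### 2.2 Poisson noise model

We observe $y\sim\mathcal P(x)$, meaning that the $y[i]$ are independent Poisson variables with means $x[i]$. We assume only that $0\le x[i]\le P$ for a known integer $P\ge1$. Put

$$L=\lceil\log_2(nP)\rceil,\qquad\text{so that } L\ge 2J\ge2 .$$

The loss on a set of pixels $\Omega$ is

$$H^2_\Omega(x,z)=\sum_{i\in\Omega}\big(\sqrt{x[i]}-\sqrt{z[i]}\big)^2,$$

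and we omit $\Omega$ when it is the whole grid. This loss controls the photometry of all apertures $A$ at once, since $|\sqrt{x(A)}-\sqrt{z(A)}|\le H(x,z)$.

We shall use three elementary inequalities, valid for $a,b\ge0$ and $\eta>0$:

$$a\le 2b+2(\sqrt a-\sqrt b)^2,\qquad (\sqrt a-\sqrt b)^2\le|a-b|,\tag{2}$$

$$(\sqrt a-\sqrt b)^2\le (a-b)^2/\eta+\eta\,\mathbf 1_{\{a<\eta\}}.\tag{3}$$

### 2.3 Positivity and sparsity

The sparse likelihood problem of [1] searches among the expansions $\Phi\alpha$ that are nonnegative. A dark region of such an image may result from cancellation between large atoms. In the plane, this cancellation can always be removed.

**Proposition 1** (Positive decomposition). *Let $u\ge0$ and $K=\kappa(u)$. There is a family $\mathcal S$ of at most $5LK$ rectangles such that*

$$u=\sum_{R\in\mathcal S}c_R\mathbf 1_R,\qquad c_R>0,\tag{4}$$

*and no pixel lies in more than $L$ of them.*

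The proof follows the minima stored in a segment tree [15] during a sweep of the image. It follows that the pixels where $u>L\theta$ are covered by few rectangles, on all of which $u>\theta$. The dark part of $u$ is thus essentially the complement of a union of few rectangles. Such a set can still have about $K^2$ connected components, so we cannot afford to treat its pieces separately.

### 2.4 A Haar system adapted to the dark pixels

Let $\mathcal I$ consist of the dyadic intervals of $\{1,\dots,N\}$ of length at least 2, together with a symbol $*$ that stands for a second copy of $\{1,\dots,N\}$. Take $I\in\mathcal I$ and a nonempty $A\subset I$. If $I=*$, put $h_{I,A}=\mathbf 1_A$. Otherwise let $A_0,A_1$ be the parts of $A$ in the two halves of $I$. If both are nonempty, put

$$h_{I,A}=\frac{\mathbf 1_{A_0}}{|A_0|}-\frac{\mathbf 1_{A_1}}{|A_1|}.$$

These are the unbalanced Haar functions of [16].

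**Definition 2** (Adapted Haar system). *Let $\Omega$ be a set of pixels. Consider the pairs $(I,I')\in\mathcal I^2$ for which $\Omega\cap(I\times I')$ is a nonempty product set $A\times A'$ and both $h_{I,A}$ and $h_{I',A'}$ are defined. The system $\Psi(\Omega)\subset\mathbb R^\Omega$ consists of the corresponding functions $h_{I,A}\otimes h_{I',A'}$, scaled to unit norm.*

**Proposition 3.** *Let $\Omega$ be the complement of a union of $k$ rectangles. Then $\Psi=\Psi(\Omega)$ is orthonormal, and:*

*(a) $\|\psi\|_1\|\psi\|_\infty\le4$ for all $\psi\in\Psi$;*

*(b) the indicator of any rectangle, restricted to $\Omega$, is orthogonal to all but at most $4L^2$ elements of $\Psi$;*

*(c) the orthogonal complement of $\Psi$ in $\mathbb R^\Omega$ has dimension at most $20L^2k$.*

Haar-like changes of basis were used in [17] to precondition sparse regression with a known dependency graph of small treewidth. Here the geometry is two-dimensional and must be learned from the data.

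## 3 A greedy denoising algorithm

The algorithm descends through $L$ intensity levels. At level $\theta$ it keeps a set $\Omega$ of pixels whose intensity is mostly below $\theta$. The noise variance there is of order $\theta$ at most, so shrinkage in $\Psi(\Omega)$ is accurate enough for the brightest pixels of $\Omega$. These pixels are covered greedily by rectangles, receive their final value, and leave $\Omega$.

We put $\Lambda=L^5$. At level $\theta$, we put $B=32L\theta$ and $\eta=\theta/(32L)$. The thresholds $\tau_\psi$ are any numbers with

$$8\big(\sqrt{BL}+L\|\psi\|_\infty\big)\le\tau_\psi\le16\big(\sqrt{BL}+L\|\psi\|_\infty\big).\tag{5}$$

---

**Algorithm 1:** Greedy denoising by intensity levels.

**Initialization:** Send each photon of $y$, independently and uniformly, to one of $2L$ images $y^0,\dots,y^{2L-1}$. Let $\Omega$ be the whole grid and $\tilde x=0$.

**For** $t=0$ **to** $L-1$, with $\theta=2^{-t}P$:

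1) *Discard overexposed rectangles.* While some rectangle $R$ satisfies $y^{2t}(R\cap\Omega)>4\theta|R\cap\Omega|+\Lambda$, remove $R$ from $\Omega$.

2) *Denoise on $\Omega$.* Compute the proximal point
$$z=\operatorname*{argmin}_{w\in[0,B]^\Omega}\ \tfrac12\|y^{2t+1}-w\|^2+\sum_{\psi\in\Psi(\Omega)}\tau_\psi|\langle w,\psi\rangle|.\tag{6}$$

3) *Cover the bright pixels.* Call $i\in\Omega$ *bright* if $z[i]>\theta/8$, and *dim* if $z[i]<\eta$. Two kinds of items can be bought.
   - A rectangle $R$ handles the bright pixels it contains. Its price is $\Lambda+\eta L^{-2}\,\#\{\text{dim pixels in }R\}$.
   - An exemption handles one bright pixel $i$. Its price is $z[i]$.

   Until all bright pixels are handled, buy an item of least price per newly handled pixel.

4) *Update.* On the pixels of $\Omega$ lying in a bought rectangle, set $\tilde x=z$. Remove these pixels from $\Omega$.

**Output:** $\hat x=2L\,\tilde x$.

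---

After the random splitting, the running time is polynomial in $n$, $L$ and the bit length of $y$. Indeed there are at most $n^2$ rectangles, and each inner loop makes at most $n$ passes. The freedom in (5) lets us make the vectors $\tau_\psi\psi$ rational. Then (6) is a rational convex quadratic program, which can be solved exactly in polynomial time [20].

**Theorem 4.** *There is a universal constant $C$ such that, for every $N=2^J\ge2$, every integer $P\ge1$ and every image $0\le x\le P$, the output of Algorithm 1 satisfies*

$$\mathbb E\,H^2(x,\hat x)\le C\inf_{u\ge0}\Big\{L^6H^2(x,u)+L^{12}\kappa(u)\Big\}.\tag{7}$$

*In particular, for the undecimated Haar dictionary $\Phi$,*

$$\mathbb E\,H^2(x,\hat x)\le 9C\inf_{\alpha\ne0,\ \Phi\alpha\ge0}\Big\{L^6H^2(x,\Phi\alpha)+L^{12}\|\alpha\|_0\Big\}.$$

The first term of (7) is the approximation error, so $x$ need not be sparse. The second is the price of the noise. It does not depend on the contrast, on the size of the coefficients, or on how close the active atoms are to each other. The algorithm is not given the sparsity.

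## 4 Discussion

**Optimality.** Linear growth in $\kappa$ is unavoidable. Fix $K\le n$ pixels, give each the intensity 0 or 1 by a fair coin, and let the other pixels be 0. The outcome $y[i]=0$ alone contributes

$$\tfrac12\min_s\{s^2+e^{-1}(1-s)^2\}>\tfrac18$$

to the Bayes risk of each of these pixels. Every estimator therefore has risk at least $K/8$ for some $x$ with $\kappa(x)\le K$. So (7) is optimal on this class up to the factor $CL^{12}$.

For comparison, take $x[i_1,i_2]=a[i_1]+b[i_2]$, where $a$ and $b$ are generic nonnegative step functions with $K/2$ pieces each. Then $\kappa(x)\le K$, but $x$ takes $K^2/4$ distinct values. A bound that charges each cell of a partition is quadratic in $K$ on such images at high counts.

**Density estimation.** The theorem also applies to mixtures of overlapping rectangles.

**Corollary 5.** *From $M$ independent samples of any distribution $p$ on the grid, one can compute in randomized polynomial time a distribution $\hat p$ such that, with $L=\lceil\log_2(nM)\rceil$,*

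$$\mathbb E\,H^2(p,\hat p)\le C\inf_{u\ge0}\big\{L^6H^2(p,u)+L^{12}\kappa(u)/M\big\}.$$

To see this, draw $M'$ from the Poisson law of mean $M/2$. The histogram of $M'$ samples has law $\mathcal P(Mp/2)$. Apply Theorem 4 with $P=M$ and normalize the output. Normalizing multiplies the Hellinger distance by at most 2. If the output is zero, or if $M'>M$, return the uniform law. The latter event has probability at most $C/M$.

**The condition of Dupé and Anthoine.** Let $f$ be the Moreau–Yosida regularized likelihood of [1], with parameter $\lambda$, for a tight frame with unit atoms and constant $\nu\ge1$. Let $\delta_k$ be the Lipschitz constant of $\mathbf I-\beta^{-1}\nabla f$ over pairs of vectors whose joint support has size at most $k$. Their theorem requires $\delta_{4K}\le(2\sqrt3-3)/3\approx0.155$, which they expected to hold for a range of $\lambda$.

**Proposition 6.** *For every such frame, every $y$, all $\lambda,\beta>0$ and all $k\ge1$, one has $\delta_k\ge1/\sqrt2$.*

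**Limits.** Theorem 4 bounds the risk of an estimator. It does not solve the sparse likelihood problem, and $\hat x$ need not be sparse. The powers of $L$ are large, so the gain over quadratic bounds is asymptotic, and we make no claim about practical performance. Smooth wavelets, such as the symlets used in [1], and curvelets are not covered.

## 5 Proofs

We say that an interval $E$ *splits* a dyadic interval $I$ if $\mathbf 1_E$ is not constant on $I$. An interval splits at most two dyadic intervals of each length $\ge2$, hence at most $2J\le L$ in all.

### 5.1 Proof of Proposition 1

Write $u=\sum_{k\le K}\alpha_k\mathbf 1_{E_k\times E'_k}$. For each dyadic interval $I$, including singletons, put

$$\mu_I(i_1)=\min_{i_2\in I}u[i_1,i_2].$$

Let $d_I=\mu_I$ if $I=\{1,\dots,N\}$. Otherwise let $d_I=\mu_I-\mu_{I^+}$, where $I^+$ is the parent of $I$. Every $d_I$ is nonnegative, and by telescoping

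$$u[i_1,i_2]=\sum_{I\ni i_2}d_I(i_1).\tag{8}$$

Fix $I$ with a parent, and let $r$ be the number of $k$ such that $E'_k$ splits $I^+$. On the strip $i_2\in I^+$, the other terms of $u$ depend only on $i_1$, so they cancel in $d_I$. Hence $d_I$ vanishes outside the $r$ corresponding intervals $E_k$ and changes value only at their ends. It is thus a positive combination of at most $2r$ disjoint intervals. In the same way, the function $d_I$ of the root needs at most $2K$ intervals.

Inserting these combinations in (8) gives (4). Each $E'_k$ splits at most $L$ parents, and each parent has two children. So there are at most $4LK+2K\le5LK$ rectangles. A pixel lies in at most one rectangle for each $I\ni i_2$, hence in at most $J+1\le L$ rectangles. ∎

### 5.2 Proof of Proposition 3

Let $\psi\in\Psi$ be attached to $(I,I')$ with $I\ne*$. Each line $I\times\{i_2\}$ meets $\Omega$ either in $A\times\{i_2\}$ or not at all, and $h_{I,A}$ sums to zero. Therefore:

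(†) $\psi$ is orthogonal to every function that is constant on each set $\Omega\cap(I\times\{i_2\})$.

The same holds in the other direction when $I'\neq *$.

*Orthogonality.* Take $\psi_1,\psi_2$ attached to distinct pairs. By symmetry we may assume that $I_1\ne I_2$, that $I_1\neq*$, and that either $I_2=*$ or $|I_1|\le|I_2|$. Then $I_2=*$, or $I_1$ lies in one half of $I_2$, or $I_1$ is disjoint from $I_2$. In each case $\psi_2$ is constant on the sets $\Omega\cap(I_1\times\{i_2\})$, and (†) applies.

*(a)* For $I\ne*$, the function $h=h_{I,A}$ has $\|h\|_1=2$ and $\|h\|_\infty\le|A_0|^{-1}+|A_1|^{-1}=\|h\|^2$. For $I=*$, we have $\|h\|_1\|h\|_\infty=\|h\|^2$. Multiplying over the two factors gives (a).

*(b)* Say that the rectangle $E\times E'$ *cuts* the pair $(I,I')$ if the following both hold: $I=*$ or $E$ splits $I$; and $I'=*$ or $E'$ splits $I'$. A rectangle cuts at most $(L+1)^2\le4L^2$ pairs. By (†), it is orthogonal to the function attached to any other pair.

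*(c)* Suppose that none of the $k$ removed rectangles cuts $(I,I')$. Each of them then meets $I\times I'$ in a union of full rows or of full columns, possibly empty. So $\Omega\cap(I\times I')$ is a product set. It follows that at most $4L^2k$ pairs have a non-product trace.

For a function $F$ of dyadic intervals, put $\partial_*F=F(\{1,\dots,N\})$. For $I\ne *$ with halves $I_0,I_1$, put $\partial_IF=F(I_0)+F(I_1)-F(I)$. Telescoping gives $\sum_{I\in\mathcal I}\partial_IF=\sum_jF(\{j\})$.

Let $\chi(E,E')$ be 1 if $E\times E'$ meets $\Omega$, and 0 otherwise. Applying the identity in both variables gives

$$|\Omega|=\sum_{(I,I')\in\mathcal I^2}\partial_I\partial_{I'}\chi .$$

If the trace of $\Omega$ on $I\times I'$ is a product, then $\chi$ factorizes on the sub-boxes. The corresponding term is then 1 if the pair contributes a function to $\Psi$, and 0 if it does not. Any other term is at most 5. Hence $|\Omega|\le|\Psi|+20L^2k$. ∎

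### 5.3 One round of the algorithm

By Poisson thinning, used for the same purpose in [7], the images $y^0,\dots,y^{2L-1}$ are independent with law $\mathcal P(x/2L)$.

Fix $u\ge0$ and put $K=\kappa(u)$. **Until the last step of Section 5.4, we write $x$ and $u$ for $x/2L$ and $u/2L$.** Put $\Delta=H^2(x,u)$ and $K'=5LK$, and fix a decomposition (4) of $u$.

Consider the round at level $\theta$. Let $\Omega$, $\Omega'$ and $\Omega''$ be the working set at its start, after Step 1, and after Step 4. Define

$$v=\sum_{R\in\mathcal S:\ c_R\le32\theta}c_R\mathbf 1_R,\qquad \mathcal E=\sum_{i\in\Omega}(x[i]-\theta)_+,\qquad \rho=H^2_{\Omega'}(x,v).$$

The bound on overlaps gives $0\le v\le B$.

The first lemma shows that, after Step 1, the excess $\mathcal E$ inherited from earlier rounds affects $\rho$ only through the number of discarded rectangles. This keeps the errors from growing geometrically.

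**Lemma 7** (Discarding). *Let $r$ be the number of rectangles removed in Step 1. There is a random variable $Z\ge0$, of expectation at most 2 given the earlier rounds, such that*

$$\Lambda r\le4\mathcal E+2Z,\qquad x(\Omega\setminus\Omega')\le2\mathcal E+Z,\qquad \rho\le C\,(K'\Lambda+L\Delta+L^2r+LZ).$$

*Proof.* Condition on the earlier rounds and write $y$ for $y^{2t}$. Let $\mathcal S_+=\{R\in\mathcal S:c_R>32\theta\}$. For a finite sequence $\sigma$ of $|\sigma|\ge0$ rectangles, let $U_\sigma$ be the part of $\Omega$ that they cover, and put

$$g_\sigma=\sum_{R\in\mathcal S_+}\mathbf 1_{R\cap(\Omega\setminus U_\sigma)},\qquad\text{so that } 0\le g_\sigma\le L.$$

For a fixed function $0\le f\le1$, the identity $\mathbb Ee^{\pm\langle y,f\rangle}=\exp\langle x,e^{\pm f}-1\rangle$ gives $\mathbb Ee^{\langle y-2x,f\rangle}\le1$ and $\mathbb Ee^{\langle x/2-y,f\rangle}\le1$. Define $Z$ by

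$$e^Z=1+\sum_\sigma e^{-2L|\sigma|}\Big(e^{y(U_\sigma)-2x(U_\sigma)}+e^{\langle x/2-y,\ g_\sigma/L\rangle}\Big).$$

There are at most $n^2$ rectangles and $n^2e^{-2L}\le1/2$. So $\mathbb Ee^Z\le5$ and $\mathbb EZ\le2$. For the sequence removed by the algorithm, with sets and functions written $U$ and $g$, we obtain

$$y(U)\le2x(U)+2Lr+Z,\qquad \langle x,g\rangle\le2\langle y,g\rangle+4L^2r+2LZ.\tag{9}$$

The successive removed parts are disjoint, so $y(U)\ge4\theta|U|+\Lambda r$. Also $x(U)\le\theta|U|+\mathcal E$. With (9) and $\Lambda\ge4L$, this gives

$$2\theta|U|+\Lambda r/2\le2\mathcal E+Z,$$

and the first two claims follow.

For the third, let $w=(u-v)(\Omega')=\sum_{R\in\mathcal S_+}c_R|R\cap\Omega'|$. Since $u\ge c_R$ on $R$, (2) gives

$$32\theta\|g\|_1\le w\le\langle u,g\rangle\le2\langle x,g\rangle+2L\Delta .$$

The loop has stopped, so $\langle y,g\rangle\le4\theta\|g\|_1+K'\Lambda$. Combining this with (9),

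$$w\le w/2+4K'\Lambda+8L^2r+4LZ+2L\Delta .$$

Finally $\rho\le2\Delta+2w$ by (2). ∎

The second lemma follows the usual analysis of the Lasso [19]. The constraint $[0,B]$ bounds the effect of each stray photon, and property (a) handles atoms whose support receives very few photons.

**Lemma 8** (Denoising). *Condition on everything that precedes Step 2. If $\Omega'$ is the complement of a union of $k$ rectangles, then, with norms taken on $\Omega'$,*

$$\mathbb E\|z-v\|^2\le CB\,(\rho+L^2k+L^3K').$$

*Proof.* All vectors are restricted to $\Omega'$. Put $x'=\min(x,4B)$. We may write $y^{2t+1}=y'+y''$, with independent $y'\sim\mathcal P(x')$ and $y''\sim\mathcal P(x-x')$.

Since $v\le B$, we have $(x'-v)^2\le9B(\sqrt x-\sqrt v)^2$ at each pixel. Where $x>4B$, we also have $x\le4(\sqrt x-\sqrt v)^2$. Hence

$$\|x'-v\|^2\le9B\rho,\qquad\mathbb E\|y''\|_1\le4\rho.\tag{10}$$

Put $q=z-v$ and $\xi=y'-x'$, so that $\|q\|_\infty\le B$. Write $q_\psi=\langle q,\psi\rangle$, and likewise for other vectors. The optimality condition of (6), tested at $v$, gives

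$$\|q\|^2\le\langle\xi,q\rangle+\langle x'-v,q\rangle+B\|y''\|_1+\sum_\psi\tau_\psi(|v_\psi|-|z_\psi|).\tag{11}$$

Let $\Pi$ be the projector onto the orthogonal complement of $\Psi=\Psi(\Omega')$. Since $|q_\psi|\le B\|\psi\|_1$,

$$\langle\xi,q\rangle\le\|\Pi\xi\|\,\|q\|+\sum_\psi\tau_\psi|q_\psi|+B\Theta,\qquad \Theta=\sum_\psi\|\psi\|_1(|\xi_\psi|-\tau_\psi)_+ .$$

The quantity $|q_\psi|+|v_\psi|-|z_\psi|$ vanishes when $v_\psi=0$, and is always at most $2|q_\psi|$. By Proposition 3(b), at most $s=4L^2K'$ coefficients $v_\psi$ are nonzero. By (5) and Proposition 3(a),

$$\tau_\psi|q_\psi|\le16\sqrt{BL}\,|q_\psi|+64LB .$$

Using these facts and Bessel's inequality in (11), we get

$$\|q\|^2\le\|q\|\Big(\|\Pi\xi\|+\|x'-v\|+32\sqrt{BLs}\Big)+B\big(128Ls+\|y''\|_1+\Theta\big).\tag{12}$$

The entries of $\xi$ are independent and centered, with variance at most $4B$. Proposition 3(c) then gives $\mathbb E\|\Pi\xi\|^2\le80BL^2k$.

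To bound $\Theta$, fix $\psi$ and put $1/\gamma=\sqrt{B/L}+\|\psi\|_\infty$. Then $1/\gamma\le7\sqrt P$ and $\gamma\tau_\psi\ge8L$. Since $e^a-1-a\le a^2$ for $|a|\le1$, we have $\mathbb Ee^{\pm\gamma\xi_\psi}\le e^{4B\gamma^2}\le e^{4L}$. Therefore

$$\mathbb E(|\xi_\psi|-\tau_\psi)_+\le2\gamma^{-1}e^{-4L},\qquad \mathbb E\Theta\le14\,n^{3/2}\sqrt P\,e^{-4L}\le1 .$$

An inequality $a^2\le ab+c$ implies $a^2\le b^2+2c$. Apply this to (12), take expectations, and use (10). ∎

**Lemma 9** (Covering). *Let $G=\|z-v\|^2/\theta$, with the norm taken on $\Omega'$, and let $W$ be the total price paid in Step 3. At most $W/\Lambda$ rectangles are bought, and*

$$W\le2L\,(K'\Lambda+64G),$$

$$H^2_{\Omega'\setminus\Omega''}(x,z)\le2\rho+64LG+2L^2W,$$

$$\sum_{i\in\Omega''}(x[i]-\theta/2)_+\le2\rho+4G+2W .$$

*Proof.* Each rectangle costs at least $\Lambda$, which gives the count.

Step 3 is the greedy algorithm for weighted set cover on at most $n$ elements. By Chvátal's theorem [18], its total price is at most $1+\ln n\le2L$ times that of any cover. We compare it with the following cover: buy all $R\in\mathcal S$ with $2\eta<c_R\le32\theta$, and exempt the remaining bright pixels. Put $q=z-v$.

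- A dim pixel in one of these rectangles has $v>2\eta$, so $|q|>\eta$. It is counted at most $L$ times. The dim pixels thus cost at most $L\cdot\eta L^{-2}\cdot\|q\|^2/\eta^2=32G$.
- A bright pixel in none of these rectangles has $v\le2\eta L=\theta/16<z/2$. Hence $z\le4q^2/z\le32q^2/\theta$, and the exemptions cost at most $32G$.

This proves the bound on $W$.

The rectangles bought by the algorithm contain at most $L^2W/\eta$ dim pixels. By (3),

$$H^2_{\Omega'\setminus\Omega''}(z,v)\le\|q\|^2/\eta+L^2W=32LG+L^2W .$$

The triangle inequality gives the second bound.

For the last bound, (2) gives $(x-\theta/2)_+\le2(v-\theta/4)_++2(\sqrt x-\sqrt v)^2$ at each pixel. Moreover

$$(v-\theta/4)_+\le(z-\theta/8)_++(|q|-\theta/8)_+\le z\,\mathbf 1_{\{z>\theta/8\}}+2q^2/\theta .$$

Every bright pixel of $\Omega''$ was exempted, so the values of $z$ on these pixels sum to at most $W$. Summing over $\Omega''$ finishes the proof. ∎

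### 5.4 Proof of Theorem 4

Index the quantities of Section 5.3 by the round $t$. Let $\mathcal E_L$ be the excess of $x$ above $2^{-L}P$ on the final working set. Note that $\mathcal E_0=0$.

Let $m_t$ be the expected number of rectangles discarded or bought up to the end of Step 1 of round $t$. Put

$$D=KL^6+L\Delta,\qquad a_t=D+L^2m_t .$$

Since $K'\Lambda=5KL^6$, Lemmas 7, 8 and 9 give in turn

$$\mathbb E\rho_t\le Ca_t,\qquad\mathbb EG_t\le CLa_t,\qquad\mathbb EW_t+\mathbb E\mathcal E_{t+1}\le CL^2a_t.\tag{13}$$

For $t\le L-2$, the counts in Lemmas 7 and 9 give

$$m_{t+1}-m_t\le\Lambda^{-1}\,\mathbb E\,(W_t+4\mathcal E_{t+1}+2Z_{t+1})\le CL^{-3}a_t .$$

Thus $a_{t+1}\le(1+C/L)\,a_t$. Also $m_0\le4/\Lambda$, so $a_0\le2D$. There are only $L$ rounds, so $a_t\le CD$ for all $t<L$.

We now add the losses of the three kinds of pixels.

- Pixels discarded in round $t$ have $\tilde x=0$. By Lemma 7 and (13), their expected loss is at most $2\,\mathbb E\mathcal E_t+2\le CL^2D$.
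- Pixels covered in round $t$ have $\tilde x=z$. By Lemma 9 and (13), their expected loss is at most $CL^4D$.
- Pixels that are never removed have $\tilde x=0$. Their expected loss is at most $n2^{-L}P+\mathbb E\mathcal E_L\le CL^2D$.

Summing over the rounds,

$$\mathbb E\,H^2(x,\tilde x)\le CL^5D=C\,(KL^{11}+L^6\Delta).$$

Returning to the original scale multiplies both the left side and $\Delta$ by $2L$. Since $u\ge0$ was arbitrary, this proves (7). The statement for $\Phi$ follows from (1). ∎

### 5.5 Proof of Proposition 6

By [1, Proposition 3], $\nabla f(a)=(\nu\lambda)^{-1}\Phi^*\big(\Phi a-\pi(\Phi a)\big)$, where

$$\pi(w)[i]=\tfrac12\Big(w[i]-\nu\lambda+\sqrt{(w[i]-\nu\lambda)^2+4\nu\lambda\,y[i]}\Big).$$

Let $a$ be a coordinate vector. Choose its sign so that $\varphi=\Phi a$ has negative part $\varphi_-$ with $\|\varphi_-\|^2\le1/2$. As $s\to\infty$, we have $\pi(s\varphi)/s\to\varphi_+$. Hence $(\nabla f(sa)-\nabla f(0))/s$ tends to a multiple of $b=\Phi^*\varphi_-$.

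It follows that $\delta_k$ is at least the distance from $a$ to $\mathbb Rb$. We have $\|b\|^2=\nu\|\varphi_-\|^2$ and $|\langle a,b\rangle|=\|\varphi_-\|^2$. The squared distance is therefore $1-\|\varphi_-\|^2/\nu\ge1/2$. ∎

## 6 Conclusion

For two-dimensional images, Poisson denoising against nonnegative sparse expansions in undecimated Haar wavelets can be done in polynomial time, within logarithmic factors of the ideal risk and at any contrast. The positivity imposed by the Poisson model is what makes this possible. It forces the dark regions to be essentially complements of few rectangles, and these sets carry a Haar system in which the image remains sparse. It remains open whether the same holds for smooth undecimated wavelets or in three dimensions, and whether the factor in front of the approximation error can be made constant.
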